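\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sg}{\Sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calI}{\mathcal{I}}

\begin{document}

\title{The Exact Detection Boundary for Two-sample Covariance Tests\\ under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when a sparse difference between two high-dimensional Gaussian covariance matrices can be detected, if the pooled covariance matrix has a given limiting spectrum $H$ and arbitrary unknown eigenvectors. The boundary is the Ingster--Donoho--Jin curve divided by $J^2$, where $J$ is an explicit function of $H$ and $\gamma=\lim p/n\in[0,\infty]$. For $0<\gamma<\infty$, $J$ is the free Fisher information associated with the Marchenko--Pastur law of the pooled sample. The lower bound holds for all tests, and uniformly distributed eigenvectors are least favorable. The upper bound is attained by a single test that knows neither the spectrum nor the sparsity. It follows that, unless $H$ is a point mass, marginal standardization of pairs of variables gives the optimal boundary if and only if $p/n\to\infty$. Whenever $p/n$ is bounded, dependence can be exploited even if it cannot be estimated consistently, and the gain can be arbitrarily large.
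\end{abstract}

Key words: Bayes factor consistency; detection boundary; free Fisher information; high-dimensional covariance matrix; nonlinear shrinkage.

\section{Introduction}\label{sec:intro}

Let $n=n_1+n_2$ independent observations be drawn from two normal populations,
\begin{equation}\label{model}
Z_1,\ldots,Z_{n_1}\sim N_p(0,\sg_1),\qquad Z_{n_1+1},\ldots,Z_n\sim N_p(0,\sg_2),
\end{equation}
where $p$ grows with $n$. We wish to test $H_0:\sg_1=\sg_2$ against alternatives in which a small fraction of the entries differ. The difference is sparse, but the matrices themselves need not be. They form a nuisance parameter with about $p^2/2$ coordinates.

The available tests for this problem examine two variables at a time. \citet{clx13} take the largest standardized difference of sample covariances. \citet{lyl} take the largest of a collection of pairwise Bayes factors, and prove Bayes factor consistency without any condition on the precision matrix. Both papers show that the rate $\sqrt{\log p/n}$ for the standardized difference cannot be improved. \citet{cgq} threshold the standardized differences at many levels and find the detection boundary of their own test under a mixing condition; their lower bound for general tests concerns the rate. A sharp boundary for the one-sample test of a diagonal covariance matrix is given by \citet{cqz}. In that problem the variables are independent under the null.

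These results leave open how much is lost by ignoring the other $p-2$ variables. If the pooled covariance $\sg=(\sigma_{ij})$ were known, the information about a change in entry $(i,j)$ would be governed by $\omega_{ii}\omega_{jj}$, where $\sg^{-1}=(\omega_{ij})$. This can be far larger than the marginal quantity $1/(\sigma_{ii}\sigma_{jj})$. For mean vectors the corresponding gain was obtained by \citet{hj} and \citet{clx14}, who need a precision matrix that is known or can be estimated accurately. \citet{lyl} observe in simulations that such a test can deteriorate when the precision matrix is dense, and they regard this as an advantage of the pairwise approach. For covariance matrices, \citet{sz} transform both samples by an estimated matrix, but their theory for the estimated transformation requires $p^2/n\to0$. When $p\asymp n$, eigenvalue shrinkage has been optimized for detecting a mean shift \citep{rmh,rl}, with optimality understood within a class of shrinkage rules. To our knowledge, the limit for \emph{all} two-sample covariance tests under dependence that cannot be estimated has not been found.

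This paper finds that limit. Suppose that $q^{1-\beta}$ of the $q=p(p-1)/2$ off-diagonal entries, at random positions, differ by $\pm\{2r(1/n_1+1/n_2)\log q\}^{1/2}$. Suppose also that $p/n\to\gamma$ and that the spectrum of $\sg$ is bounded away from $0$ and $\infty$ and has limit $H$. The eigenvectors of $\sg$ are arbitrary. We prove that the minimax sum of the two error probabilities tends to zero if $rJ^2>\rho^*(\beta)$ and to one if $rJ^2<\rho^*(\beta)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Here
\[
\rho^*(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1,\end{cases}
\]
is the boundary of \citet{ingster} and \citet{dj} for independent normal means, and $J=J(H,\gamma)$ is given in \eqref{J} below. It equals $\int x^{-1}dH$ at $\gamma=0$ and the marginal value $1/\int x\,dH$ at $\gamma=\infty$. For all other $\gamma$ it lies strictly between them, unless $H$ is a point mass (Proposition \ref{prop:J}). The same curve separates the region where the Bayes factor for the least favorable prior is consistent from the region where it tends to one (Corollary \ref{cor:BF}).

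The main difficulty is the lower bound. The marginal likelihoods are integrals over the orthogonal group whose logarithms are of order $p^2$, and their ratio must be determined up to a factor $1+o(1)$. We avoid evaluating them. By adding independent noise to the data, we reduce the problem first to a single changed entry and then to the score at the null. The size of the score follows from a simple observation: given the sample, the diagonal of $\sg^{-1}$ in the sample eigenbasis is almost perfectly sorted.

Section \ref{sec:cov} presents the tests and the main results. Section \ref{sec:ex} gives an example in closed form, and Section \ref{sec:disc} discusses the scope of the results. All proofs are in the supplementary material.

\section{Two-sample covariance test}\label{sec:cov}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\ntr=p^{-1}\tr$, and $\TV$ for the total variation distance. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(p^{-k})$ for every $k$. The positive constants $c$ and $C$ may change from line to line. For a pair $e=(i,j)$ with $i<j$, the matrix $E_e$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

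Put $b_1=\sqrt{n_2/n_1}$, $b_2=-\sqrt{n_1/n_2}$ and $B=\operatorname{diag}(b_1I_{n_1},b_2I_{n_2})$, so that $\tr B=0$ and $\tr B^2=n$. We parametrize \eqref{model} by
\[
\sg=\frac{n_1\sg_1+n_2\sg_2}{n},\qquad D=\frac{\sg_1-\sg_2}{\sqrt{1/n_1+1/n_2}},\qquad\text{that is,}\qquad \sg_k=\sg+\frac{b_kD}{\sqrt n}.
\]
Let $P_{\sg,D}$ be the law of the $n\times p$ data matrix $Z$, and set
\[
\Omega=\sg^{-1},\qquad X=Z/\sqrt n,\qquad S=X^TX,\qquad T=\sqrt n\,X^TBX .
\]
Thus $S$ and $T$ are the usual unbiased estimators of $\sg$ and $D$.

\subsection{Sparse alternatives and the effective information}

Limits are taken as $p\to\infty$ under two conditions.
\begin{itemize}
\item[(A1)] $n_1\asymp n_2$, $\log n\asymp\log p$ and $p/n\to\gamma\in[0,\infty]$.
\item[(A2)] $\sg$ belongs to $\calC=\{O\Lambda O^T:O\text{ orthogonal}\}$, where $\Lambda=\Lambda_p$ is a diagonal matrix with entries in a fixed interval $[1/M,M]$ whose empirical distribution converges weakly to $H$.
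\end{itemize}
Condition (A2) imposes no sparsity or mixing. We write $m_k=\int x^k\,dH(x)$.

Fix $\beta\in(1/2,1)$ and $r>0$, and let $s=\lfloor q^{1-\beta}\rfloor$ and $a=\sqrt{2r\log q}$. Take arbitrary signs $\epsilon_1,\ldots,\epsilon_s$, draw pairs $e_1,\ldots,e_s$ independently and uniformly, and put
\begin{equation}\label{prior}
D=a\sum_{l=1}^s\epsilon_lE_{e_l}.
\end{equation}
Since $s\le p^{2-2\beta}$, the pairs are distinct with probability $1-o(1)$, and w.o.p.\ no index belongs to more than $\log p$ of them. Let $\pi$ be the law of $D$ given these two events. Under $\pi$ we have $\|D\|\le a\log p$, so $\sg_1$ and $\sg_2$ are positive definite for large $p$. The risk of a test $\phi$ is
\[
\mathcal R(\phi)=\sup_{\sg\in\calC}\bbE_{\sg,0}\,\phi+\sup_{\sg\in\calC}\int\bbE_{\sg,D}(1-\phi)\,d\pi(D).
\]

For $\gamma<\infty$ let $F$ be the limiting spectral distribution of $S$ under the null, that is, the Marchenko--Pastur law with parameters $(H,\gamma)$. If $\gamma>0$, it has a density $F'$ on $(0,\infty)$. Define
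\begin{equation}\label{J}
J=J(H,\gamma)=\begin{cases}
m_{-1},&\gamma=0,\\[2pt]
\displaystyle\int_0^\infty\Big\{\frac{(1-\gamma)^2}{\lambda}F'(\lambda)+\frac{4\pi^2\gamma^2}{3}\lambda F'(\lambda)^3\Big\}d\lambda,&0<\gamma<\infty,\\[8pt]
1/m_1,&\gamma=\infty.
\end{cases}
\end{equation}
Up to normalization, the middle expression is the free Fisher information of \citet{voi}, in the form for rectangular matrices due to \citet{bg}. We use no result from free probability.

\begin{proposition}\label{prop:J}
For $0<\gamma<\infty$ we have $1/m_1\le J(H,\gamma)\le m_{-1}$, and both inequalities are strict unless $H$ is a point mass. Moreover, $J(H,\gamma)\to m_{-1}$ as $\gamma\to0$, and $J(H,\gamma)\to1/m_1$ as $\gamma\to\infty$.
\end{proposition}

\subsection{Pairwise tests after a spectral transformation}

The first test transforms the data by a function of $S$ and then compares the samples pair by pair. Such a transformation preserves the rotational symmetry of the null distribution, as in the exact tests of \citet{lauter}. The use of many thresholds follows \citet{dj} and \citet{cgq}.

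For a polynomial $f$, let $V=Xf(S)$, and let $\widehat V$ be $V$ with its columns scaled to unit length. If a column vanishes, $f$ is skipped. Define
\[
\widehat R=(\widehat\rho_{ij})=\widehat V^T\widehat V,\qquad W_{ij}=\sqrt n\,(\widehat V^TB\widehat V)_{ij},\qquad N_t(W)=\Big\{\sum_{i<j}(|W_{ij}|-t)_+^2\Big\}^{1/2}.
\]
For a uniformly distributed orthonormal pair $(u,v)$ in $\bbR^n$, let
\[
w(\rho)=\sqrt n\Big\{\frac{1+\rho}2u^TBu-\frac{1-\rho}2v^TBv\Big\},\quad h_t(\rho)=\bbE(|w(\rho)|-t)_+^2,\quad c_t=\Big\{\sum_{i<j}h_t(\widehat\rho_{ij})\Big\}^{1/2}.
\]
Let $\calT=\{1,\ldots,\lceil3\sqrt{\log p}\,\rceil\}$. Let $\mathcal F$ be the set of polynomials of degree at most $k$ with integer coefficients in $[-k,k]$, where $k$ is the largest integer with $(2k+1)^{k+1}\le p$. The test $\phi_1$ rejects if
\[
N_t(W)>c_t+\|\widehat R\|\log p\qquad\text{for some }f\in\mathcal F\text{ and }t\in\calT .
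\]

The second test is meant for $p\gg n$ and makes no transformation. Let $\widetilde\rho_{k,ij}$ be the uncentered correlation of variables $i$ and $j$ in sample $k$, and put
\[
\widetilde W_{ij}=\frac{\widetilde\rho_{1,ij}-\widetilde\rho_{2,ij}}{\sqrt{1/n_1+1/n_2}},\qquad \widetilde N_t=\sum_{i<j}(|\widetilde W_{ij}|-t)_+^4,\qquad v_t=(1+qe^{-t^2/2})^{1/2}.
\]
The test $\phi_2$ rejects if $\widetilde N_t>\bbE_{I,0}\widetilde N_t+e^{\sqrt{\log p}}\,v_t$ for some $t\in\calT$. Neither test uses $\beta$, $r$, $H$, $M$ or $\gamma$.

\subsection{Detection boundary and Bayes factor consistency}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). If $rJ^2>\rho^*(\beta)$, then $\mathcal R(\phi_1\vee\phi_2)\to0$. If in addition $\gamma<\infty$, then $\mathcal R(\phi_1)\to0$. The type I error of $\phi_1$ tends to zero uniformly over all covariance matrices, including those outside $\calC$.
\end{theorem}

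The next theorem shows that no test does better, even one that knows $\Lambda$, $\beta$ and $r$. Let $dO$ be the Haar probability measure on the orthogonal group, and define the marginal laws
\[
Q_D=\int P_{O\Lambda O^T,D}\,dO,\qquad Q_\pi=\int Q_D\,d\pi(D).
\]

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). If $rJ^2<\rho^*(\beta)$, then $\TV(Q_\pi,Q_0)\to0$. Consequently $\inf_\phi\mathcal R(\phi)\to1$, where the infimum is over all tests.
\end{theorem}

\begin{corollary}\label{cor:BF}
Assume (A1) and (A2), and let $B_{10}=dQ_\pi/dQ_0$ be the Bayes factor. If $rJ^2>\rho^*(\beta)$, then $B_{10}\to0$ in $Q_0$-probability and $B_{10}\to\infty$ in $Q_\pi$-probability. If $rJ^2<\rho^*(\beta)$, then $B_{10}\to1$ in probability under both laws.
\end{corollary}

We now compare these statements with earlier ones. The guarantees of \citet{clx13}, \citet{cgq} and \citet{lyl} are expressed through marginally standardized differences. For a typical member of $\calC$, all variances are close to $m_1$ and all correlations are small, so the standardized signal strength is $r/m_1^2$. Inserting it into the curve for independent means gives the marginal boundary $r=m_1^2\rho^*(\beta)$. When $p/n\to\infty$, our theorems show that this boundary is exact. This justifies the pairwise approach beyond rates: no method can profit from a generic dense precision matrix. When $\gamma<\infty$ and $H$ is not a point mass, the smallest detectable entry is smaller than the marginal boundary indicates, by the factor $m_1J>1$.

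\section{An example in closed form}\label{sec:ex}

Fix $\zeta\in(0,1)$, and let $H$ be the law of the reciprocal of a standard Marchenko--Pastur variable with ratio $\zeta$. This is the limiting spectrum under a normalized inverse Wishart prior with $p/\zeta$ degrees of freedom. Then $m_{-1}=1$, $1/m_1=1-\zeta$, and
\begin{equation}\label{IW}
J(H,\gamma)=1-\frac{\gamma\zeta}{\gamma+\zeta}.
\end{equation}
For $\zeta=0.9$ and $p=2n$ we get $J\approx0.38$. The smallest detectable entry is then $3.8$ times smaller than on the marginal boundary, although $S$ has rank only $p/2$. As $\zeta\to1$, $J$ tends to $1/(1+\gamma)$ while $1/m_1$ tends to zero. The gain is therefore unbounded for every finite $\gamma$.

\section{Discussion}\label{sec:disc}

For sparse covariance differences, the whole effect of an unknown eigenbasis on the detection boundary is summarized by the number $J$. The proof also identifies the best transformation. It is the function $d$ of Lemma \ref{lem:spec}, which \citet{lp} derived as the optimal shrinkage rule for estimating a precision matrix. The search over $\mathcal F$ is a convenient way to approximate $d$ in a proof. It is not tuned for finite samples, and we have not studied it numerically.

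The results concern normal data, bounded spectra, polynomially related $n$ and $p$, and random signal positions. The eigenvectors are worst-case, but they are not chosen in concert with those positions. We do not treat the critical case $rJ^2=\rho^*(\beta)$.

\appendix
\section*{Supplementary Material}

\section{Proofs}

The standard facts (F1)--(F4) used below are stated in Section \ref{sec:aux}.

\subsection{Proof of Proposition \ref{prop:J}}

Let $(\lambda_k,x_k)$, $k\le p$, be orthonormal eigenpairs of $S$, chosen as a measurable function of $S$. Put
\[
\omega_k=x_k^T\Omega x_k,\qquad J_p=\frac1p\sum_k\lambda_k\omega_k^2 .
\]
Averages of the $\omega_k$ were studied by \citet{lp}, and individual overlaps by \citet{linpan} under regularity conditions on $F$. The sorting argument below needs no such conditions.

\begin{lemma}\label{lem:spec}
Let $\sg=O\Lambda O^T$ with $O$ Haar distributed, and let $Z\mid\sg\sim P_{\sg,0}$.
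\begin{itemize}
\item[(a)] For each $\varepsilon>0$, $J_p\le J+\varepsilon$ w.o.p. If $\gamma>0$, then also $J_p\ge J-\varepsilon$ w.o.p.
\item[(b)] If $\gamma<\infty$, there is a function $d$ with values in $[1/M,M]$ such that $J=\int\lambda d(\lambda)^2dF$ and, for every polynomial $f$,
\begin{equation}\label{stein}
\lim\bbE\,\ntr\{\Omega Sf(S)\}=\int\lambda d(\lambda)f(\lambda)\,dF=\int f\,dF+\gamma\iint y\,\frac{f(x)-f(y)}{x-y}\,dF(x)dF(y).
\end{equation}
\end{itemize}
The expectation in \eqref{stein} is the same for every fixed $\sg\in\calC$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\gamma=\infty$.} If $\lambda_k>0$ and $y_k$ is the corresponding left singular vector, then $\lambda_k=y_k^TXX^Ty_k$ and $\lambda_k\omega_k=y_k^TX\Omega X^Ty_k$. By (F1), w.o.p.\ these are $(p/n)\{\ntr\,\sg+O(\sqrt{n/p})\}$ and $(p/n)\{1+O(\sqrt{n/p})\}$. There are $n$ such indices. Hence, whenever $p/n$ exceeds a large constant,
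\begin{equation}\label{largegamma}
J_p=1/\ntr\,\sg+O(\sqrt{n/p})\qquad\text{w.o.p.}
\end{equation}

\emph{Step 2: moments.} Let $\gamma<\infty$. Gaussian integration by parts, applied to the vector field $Z\mapsto ZS^k$, gives
\[
\bbE\,\ntr(\Omega S^{k+1})=\Big(1+\frac kn\Big)\bbE\,\ntr\,S^k+\frac pn\sum_{j=0}^{k-1}\bbE\big[\ntr\,S^{j+1}\;\ntr\,S^{k-1-j}\big].
\]
With (F1) and (F4), this proves that the two outer members of \eqref{stein} agree. If $\gamma=0$, then $F=H$ and we take $d(\lambda)=1/\lambda$ on $[1/M,M]$. In that case (a) follows from $J_p\le\ntr(\Omega S\Omega)$ and (F1). Assume from now on that $0<\gamma<\infty$.

\emph{Step 3: sorting.} Given $S$, the posterior of $\Omega$ has density proportional to $\exp(-\frac n2\sum_k\lambda_k\omega_k)$ with respect to the prior. With the basis $(x_k)$ held fixed, $(\omega_k)$ is exchangeable under the prior. So, given $S$ and the unordered values $\omega_k$, an arrangement whose cost $\sum_k\lambda_k\omega_k$ exceeds the minimum by $z$ has probability at most $e^{-nz/2}$. There are $p!$ arrangements. Hence, with probability at least $1-p^{-p}$,
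\begin{equation}\label{sort}
\frac1p\sum_k\lambda_k\omega_k\le\min_{\sigma}\frac1p\sum_k\lambda_k\omega_{\sigma(k)}+\frac{4\log p}{n},
\end{equation}
where the minimum is over permutations.

Call a sequence of realizations, along a subsequence of $p$, \emph{typical} if $\|S\|\le C$, \eqref{sort} holds, and $\ntr\,S^k$ and $\ntr(\Omega S^{k+1})$ converge for every $k$ to the limits of their expectations. Typical sequences exist by (F1). Let $\nu$ be a weak limit point of $p^{-1}\sum_k\delta_{(\lambda_k,\omega_k)}$ along one of them. Its first marginal is $F$. The minimum in \eqref{sort} is the cost of the antitone coupling of the empirical marginals, and it converges to the cost of the antitone coupling of the marginals of $\nu$. That coupling is the unique minimizer of $\int\lambda\omega$, so it equals $\nu$.

Since $F$ has no atoms in $(0,\infty)$, it follows that $\omega=d(\lambda)$ $\nu$-almost surely on $\{\lambda>0\}$, for some $d$ with values in $[1/M,M]$. By Step 2, $d$ satisfies \eqref{stein}, which determines it $F$-almost everywhere on $(0,\infty)$. Thus $J_p\to\int\lambda d^2dF$ along every typical sequence.

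Now fix $\varepsilon>0$. There are $k_0$ and $\delta>0$ such that, for large $p$, $|J_p-\int\lambda d^2dF|\le\varepsilon$ whenever $\|S\|\le C$, \eqref{sort} holds, and the above traces with $k\le k_0$ are within $\delta$ of their limits. Otherwise a diagonal choice would give a typical sequence violating the convergence. These finitely many conditions hold w.o.p.

\emph{Step 4: evaluation.} Let $m_F$ be the Stieltjes transform of $F$. By $C^1$ approximation, the second equality in \eqref{stein} holds for $f(x)=1/(x-z)$, and gives
\begin{equation}\label{st}
\int\frac{\lambda d(\lambda)}{\lambda-z}\,dF=(1-\gamma)m_F(z)-\gamma z\,m_F(z)^2 .
\end{equation}
Let $m_+(z)=m_F(z)+(1-1/\gamma)_+/z$ be the transform of the density $F'$, with boundary values $h+i\pi F'$. Stieltjes inversion in \eqref{st} shows that, almost everywhere on $\{F'>0\}$,
\begin{equation}\label{d}
\lambda d(\lambda)=1-\gamma-2\gamma\lambda\operatorname{Re}m_F(\lambda)=|1-\gamma|-2\gamma\lambda h(\lambda).
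\end{equation}
Therefore
\[
\int\lambda d^2dF=(1-\gamma)^2\int\frac{F'}\lambda-4\gamma|1-\gamma|\int hF'+4\gamma^2\int\lambda h^2F',
\]
where the first two terms are absent if $\gamma=1$.

For $\gamma\ne1$, the functions $m_+^2$ and $zm_+^3$ are analytic in the upper half-plane, continuous on its closure, and $O(|z|^{-2})$ at infinity. Their integrals over $\bbR$ vanish. Taking imaginary parts gives $\int hF'=0$ and $3\int\lambda h^2F'=\pi^2\int\lambda F'^3$. For $\gamma=1$, (F4) reads $zm_F=-\int(1+xm_F)^{-1}dH(x)$. This gives $m_F=O(|z|^{-1/2})$ near zero, so the argument for $zm_+^3$ still applies. In both cases $\int\lambda d^2dF$ equals \eqref{J}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:J}]
Taking $f=1$ in \eqref{stein} gives $\int\lambda d\,dF=1$. Since $\int\lambda\,dF=m_1$, the Cauchy--Schwarz inequality gives $J\ge1/m_1$, with equality only if $d=1/m_1$ almost everywhere. In that case $f(\lambda)=\lambda$ gives $(m_2+\gamma m_1^2)/m_1=(1+\gamma)m_1$, so $m_2=m_1^2$.

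For the other inequality, \eqref{stein} shows that for every polynomial $f$
\[
p^{-1}\|X\{\Omega-f(S)\}\|_F^2\to m_{-1}-J+\int\lambda(f-d)^2dF
\]
in probability. Also $\|S\Omega-\Omega S\|_F\le2\|X\|\,\|X\{\Omega-f(S)\}\|_F$. The identity $\bbE\,SAS=(1+1/n)\sg A\sg+n^{-1}\tr(A\sg)\sg$, valid for symmetric $A$, gives $p^{-1}\|S\Omega-\Omega S\|_F^2\to2\gamma(m_1m_{-1}-1)$. Letting $f$ approach $d$, we obtain $m_{-1}-J\ge c(m_1m_{-1}-1)$, which is positive unless $H$ is a point mass.

The limit as $\gamma\to\infty$ follows from \eqref{largegamma} and Lemma \ref{lem:spec}(a). As $\gamma\to0$, $F$ converges to $H$ with support bounded away from zero, so the first term of \eqref{J} already tends to $m_{-1}$.
\end{proof}

\begin{proof}[Proof of \eqref{IW}]
For this $H$, the equation in (F4) becomes
\[
z(\zeta z+\gamma)m_F^2+\{(1+\zeta)z-1+\gamma\}m_F+1=0 .
\]
Where $F'>0$ the two roots are conjugate, which determines $\operatorname{Re}m_F$. Then \eqref{d} gives $d(\lambda)=(\gamma+\zeta)/(\gamma+\zeta\lambda)$. At $z_0=-\gamma/\zeta$ the equation gives $m_F(z_0)=\zeta/(\gamma+\zeta)$, so $d(\lambda)=1/\{m_F(z_0)(\lambda-z_0)\}$. By \eqref{st}, $J=1-\gamma-\gamma z_0m_F(z_0)$, which is \eqref{IW}.
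\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Under the null, $Z$ has the same law as $UZ$, where $U$ is an independent Haar element of $SO(n)$. This replacement leaves $S$ and $\widehat R$ unchanged and replaces $B$ by $B^*=U^TBU$ in $T$ and $W$. We write $\bbE_U$ for the expectation over $U$ with $Z$ fixed. Expressing two unit vectors through their normalized sum and difference shows that, for fixed $Z$, the rotated $W_{ij}$ has the law of $w(\widehat\rho_{ij})$. In particular $\bbE_UN_t(W)^2=c_t^2$.

\begin{lemma}\label{lem:rot}
Let $N:\bbR^q\to[0,\infty)$ be $1$-Lipschitz. For every $f$ and every covariance matrix $\sg$,
\[
P_{\sg,0}\Big(\big|N(W)-\{\bbE_UN(W)^2\}^{1/2}\big|>\|\widehat R\|\log p\Big)\le Ce^{-c\log^2p},
\]
where the constants depend only on a bound for $\|B\|$.
\end{lemma}

\begin{proof}
The map $U\mapsto N(W)$ is Lipschitz with constant $2\sqrt n\|B\|\|\widehat R\|$. Apply (F2). It also bounds the variance by $C\|\widehat R\|^2$, so the mean and the root mean square differ by at most $C\|\widehat R\|$.
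\end{proof}

\begin{lemma}\label{lem:tail}
Let $t=x\sqrt{2\log q}+O(1)$ with $0<x\le1$. Then $h_t(\rho)\le q^{-x^2/2+o(1)}$ uniformly in $|\rho|\le1$. Uniformly in $|\rho|\le(\log p)^{-2}$,
\[
h_t(\rho)\le q^{-x^2+o(1)},\qquad\bbP\{\pm w(\rho)\in[t+1,t+3]\}\ge q^{-x^2-o(1)} .
\]
\end{lemma}

\begin{proof}
By (F2), $|w(\rho)|\le\log p$ w.o.p., and always $|w(\rho)|\le C\sqrt n$. It therefore suffices to estimate probabilities. By convexity, $h_t(\rho)\le h_t(1)$. With $\xi$ standard normal in $\bbR^n$, $w(1)$ has the law of $(n/|\xi|^2)\,n^{-1/2}\sum_lB_{ll}(\xi_l^2-1)$. The first factor is $1+o(1)$ w.o.p. The second has log moment generating function $\theta^2(1+o(1))$ for $|\theta|\le\log p$. Chernoff's bound gives the first assertion.

Next, $w(\rho)$ has the law of $\rho\sqrt n\,u^TBu+\sqrt{1-\rho^2}\,|(I-uu^T)Bu|\,\sqrt n\,\xi'$, where $\xi'$ is one coordinate of an independent uniform unit vector in $\bbR^{n-1}$. For $|\rho|\le(\log p)^{-2}$ this is $\sqrt n\,\xi'+o(1)$ w.o.p., by (F2). On $[-\log p,\log p]$, the density of $\sqrt n\,\xi'$ is $1+o(1)$ times the standard normal density.
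\end{proof}

The next lemma describes how $W$ responds to a signal. We identify $D$ with the vector $(D_e)\in\bbR^q$.

\begin{lemma}\label{lem:lin}
Let $\gamma<\infty$ and $0<J'<J$. There is a polynomial $f$ with integer coefficients for which the following holds uniformly in $\sg\in\calC$. One can construct $Z\sim P_{\sg,D}$ from $Z^0\sim P_{\sg,0}$, and there are a $q\times q$ matrix $K=K(Z^0)$ and a nonrandom set $\calG$ of at least $cq$ pairs, such that w.o.p., for all $D$ in the support of $\pi$,
\begin{gather}
|W-W^0-KD|=o(1),\qquad\|\widehat R-\widehat R^0\|_F=o(1),\qquad\|K\|+\|\widehat R^0\|\le C,\label{lin}\\
K_{ee}\ge J'\quad\text{for all }e\in\calG.\label{diag}
\end{gather}
Here the superscript $0$ marks quantities computed from $Z^0$.
\end{lemma}

\begin{proof}
By (F1) there are constants $c_0$ and $C_0$ such that, w.o.p., every matrix within a fixed small spectral distance of $X^0$ has squared norm at most $C_0$ and columns of length at least $c_0$. Fix $J''\in(J',J)$. Approximate $d$ in $L^2(F)$ by polynomials with rational coefficients that are positive on $[0,C_0]$, and clear denominators. This gives an integer polynomial $f$, positive on $[0,C_0]$, with
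\begin{equation}\label{goodf}
\int\lambda d(\lambda)f(\lambda)\,dF>\Big(J''\int\lambda f(\lambda)^2dF\Big)^{1/2}.
\end{equation}

\emph{Linearization.} Obtain $Z$ by multiplying the rows of $Z^0$ in sample $k$ on the right by
\[
\sg^{-1/2}\big(I+b_k\sg^{-1/2}D\sg^{-1/2}/\sqrt n\big)^{1/2}\sg^{1/2}.
\]
Then $Z\sim P_{\sg,D}$, and $\Xi=X-X^0$ satisfies
\[
\|\Xi\|\le\frac{C\|D\|}{\sqrt n},\qquad\|\Xi\|_F\le\frac{C\|D\|_F}{\sqrt n},\qquad\Big\|\Xi-\frac{BX^0\Omega D}{2\sqrt n}\Big\|_F\le\frac{C\|D\|\|D\|_F}{n}.
\]
Let $\Phi(X)$ be either $\widehat V^TB\widehat V$ or $\widehat V^T\widehat V$. This map is built from sums and products of matrices, extraction of a diagonal, and the inverse square root of a diagonal matrix with entries $(Sf(S)^2)_{ii}\ge c$. Extraction of the diagonal contracts both matrix norms. The product rule therefore gives, near $X^0$ and for every direction $A$,
\[
\|d\Phi[A]\|_F\le C\|A\|_F,\qquad\|d^2\Phi[A,A]\|_F\le C\|A\|\|A\|_F .
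\]
For the first choice of $\Phi$, let $KD$ be the upper triangle of $\frac12d\Phi_{X^0}[BX^0\Omega D]$. Since $\|D\|\|D\|_F/\sqrt n\le Ca^2p^{1/2-\beta}\log p\to0$, Taylor's formula proves \eqref{lin}.

\emph{The diagonal of $K$.} We drop the superscript $0$. For $e=(i,j)$ write $W_e=Y_e/(\ell_i\ell_j)$, where $Y_e=(f(S)Tf(S))_{ij}$ and $\ell_i^2=(Sf(S)^2)_{ii}$. Then $K_{ee}$ is the derivative of $W_e$ at $\tau=0$ along the path $X+\tau BX\Omega E_e/(2\sqrt n)$. Along this path the derivatives of $\ell_i$ and $\ell_j$ are $O(n^{-1/2})$, and $|W_e|\le\log p$ w.o.p. Hence $K_{ee}=\dot Y_e/(\ell_i\ell_j)+o(1)$. By (F1), w.o.p., $\dot Y_e=\bbE\dot Y_e+o(1)$ and $\ell_i^2=\bar\ell_i^{\,2}+o(1)$ for all $e$ and $i$, where $\bar\ell_i^{\,2}=\bbE\ell_i^2$.

Along the path, sample $k$ has covariance $\sg+\tau b_kE_e/\sqrt n+O(\tau^2)$. Because $\tr B=0$, the score at $\tau=0$ is $(\Omega T\Omega)_{ij}$. With $G=f(S)S\Omega$, (F3) now gives
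\[
\bbE\dot Y_e=\bbE[Y_e(\Omega T\Omega)_{ij}]=\bbE[G_{ii}G_{jj}+G_{ij}G_{ji}]+O(1/n).
\]
Put $g_i=\bbE G_{ii}$. By \eqref{stein}, \eqref{goodf} and the Cauchy--Schwarz inequality, the average over $i$ of $g_i-\sqrt{J''}\,\bar\ell_i$ is bounded below by a positive constant. The terms are bounded, so at least $cp$ of them are positive. Let $\calG$ consist of the pairs of such indices with $|\bbE G_{ij}|\le1/\log p$. The last condition removes only $O(p\log^2p)$ pairs, because $\|\bbE G\|_F^2\le Cp$. For $e\in\calG$, (F1) gives $K_{ee}=g_ig_j/(\bar\ell_i\bar\ell_j)+o(1)\ge J'$.
\end{proof}

For the second test we need a variance bound that does not deteriorate when $p\gg n$.

\begin{lemma}\label{lem:marg}
The following hold uniformly in $\sg\in\calC$, $t\in\calT$, and $D$ equal to zero or in the support of $\pi$. Let $\rho_{ij}$ be the correlations of $\sg$.
\begin{itemize}
\item[(a)] $\Var_{\sg,D}\widetilde N_t\le C(\log p)^2(1+\bbE_{\sg,D}\widetilde N_t)$.
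\item[(b)] Every term of $\bbE_{\sg,0}\widetilde N_t$ is at most $(\log p)^Ce^{-t^2/2}$, and $|\bbE_{\sg,0}\widetilde N_t-\bbE_{I,0}\widetilde N_t|\le(\log p)^Cv_t$.
\item[(c)] Fix $y>0$. If $|\rho_{ij}|\le1/\log p$ and $|D_{ij}|/\sqrt{\sigma_{ii}\sigma_{jj}}\ge t+1-y\sqrt{2\log q}$, then $P_{\sg,D}(|\widetilde W_{ij}|\ge t+1)\ge q^{-y^2-o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
All sample second moments are within $\log p/\sqrt n$ of their means w.o.p., and $|\rho_{ij}|\le1-M^{-2}$. A Taylor expansion gives, w.o.p.,
\[
\widetilde W_{ij}=D_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}+L_{ij}+O(\log^2p/\sqrt n).
\]
Here $L_{ij}$ is a normalized sum of independent centered subexponential variables. Its variance is a weighted average of $(1-\rho^2)^2$ over the two population correlations $\rho$ of the pair. Cram\'er's moderate deviation theorem gives (c). It also gives $|\widetilde W_{ij}|\le C\log p$ w.o.p., and $P_{\sg,0}(|\widetilde W_{ij}|>t)\le Ce^{-t^2/2}$. This proves the first part of (b).

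For the second part, represent a standardized null pair as $(\xi,\rho\xi+\sqrt{1-\rho^2}\,\xi')$ with $\xi,\xi'$ independent standard normal. Its correlation in sample $k$ is one fixed smooth function of $\rho$ and of the sample second moment matrix $A_k$ of $(\xi,\xi')$. The event $\max_k\|A_k-I\|\le\log p/\sqrt n$ holds w.o.p.\ and does not involve $\rho$. On this event $\widetilde W$ and its first two derivatives in $\rho$ are $O(\log p)$. The expectation of $(|\widetilde W|-t)_+^4$ over the event is thus an even function of $\rho$ whose second derivative is at most $(\log p)^Ce^{-t^2/2}$ in absolute value. Since $\sum_{i<j}\rho_{ij}^2\le Cp\le C\sqrt q$, (b) follows.

For (a), let $\nabla_i$ be the gradient in the $i$th column $z_i=(z_i^{(1)},z_i^{(2)})$ of $Z$. We claim that $\bbE[\nabla_i\widetilde N_t\mid z_i]=0$. Both the law of $Z$ and $\widetilde N_t$ are invariant under left multiplication by $O(n_1)\times O(n_2)$. So this conditional mean lies in the span of $(z_i^{(1)},0)$ and $(0,z_i^{(2)})$. But $\widetilde N_t$ is unchanged by positive rescaling of either part of $z_i$, so the gradient is orthogonal to that span.

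Apply the Gaussian Poincar\'e inequality to $\widetilde N_t$, and then, conditionally on $z_i$, to each coordinate of $\nabla_i\widetilde N_t$. With $g(w)=(|w|-t)_+^4$, this gives
\[
\Var\widetilde N_t\le C\sum_i\bbE|\nabla_i\widetilde N_t|^2\le C\sum_{i<j}\bbE\|\nabla_i\nabla_j\,g(\widetilde W_{ij})\|_F^2 .
\]
If $\ell$ is the smallest of the lengths of the four parts of $z_i$ and $z_j$, then $|\nabla_i\widetilde W_{ij}|+|\nabla_j\widetilde W_{ij}|\le C\sqrt n/\ell$ and $\|\nabla_i\nabla_j\widetilde W_{ij}\|_F\le Cn/\ell^2$. Hence, w.o.p., the integrand is at most $C(g'^2+g''^2)\le C(\log p)^2g$, evaluated at $\widetilde W_{ij}$. The exceptional events contribute $o(1)$ in total, because $|\widetilde W_{ij}|\le\sqrt n$ and $\sqrt n/\ell$ has bounded moments of each fixed order for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Consistency under $H_0$.} For $\phi_1$, use Lemma \ref{lem:rot} and a union bound over at most $p|\calT|$ statistics. This requires no condition on $\sg$. For $\phi_2$, Lemma \ref{lem:marg} bounds both the bias and the standard deviation of $\widetilde N_t$ by $(\log p)^Cv_t$. Use Chebyshev's inequality and a union bound over $\calT$.

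\emph{Choice of threshold.} Choose $J'\in(0,J)$ with $rJ'^2>\rho^*(\beta)$. There are $0<y<x\le1$ such that
\begin{equation}\label{xy}
x-y<\sqrt r\,J',\qquad1-\beta-y^2>(1-x^2)/2 .
\end{equation}
For $\beta\ge3/4$, take $x=1$ and $y$ slightly below $\sqrt{1-\beta}$. For $\beta<3/4$, take $x=2\sqrt{\beta-1/2}$ and $y$ slightly below $x/2$. Put $t=\lceil x\sqrt{2\log q}\,\rceil$ and $t_0=y\sqrt{2\log q}$. For large $p$ we have $t\in\calT$, $t_0+4\le t$ and $t_0+aJ'\ge t+2$. We may compute with the independent pairs in \eqref{prior}, because $\pi$ conditions on an event of probability $1-o(1)$. All estimates below are uniform in $\sg\in\calC$.

\emph{Consistency under $H_1$ when $\gamma<\infty$.} Take $f$ from Lemma \ref{lem:lin}; it belongs to $\mathcal F$ for large $p$. Since $\|\widehat R^0\|_F^2\le Cp$, only $O(p\log^4p)$ pairs have $|\widehat\rho^{\,0}_{ij}|>(\log p)^{-2}$. Lemmas \ref{lem:rot} and \ref{lem:tail} give, w.o.p.,
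\begin{equation}\label{nullsize}
(c_t^0)^2\le q^{1-x^2+o(1)}+q^{(1-x^2)/2+o(1)}\le q^{1-x^2+o(1)},\qquad|N_t(W^0)-c_t^0|\le C\log p .
\end{equation}
Let $\calG_\pm=\{e\in\calG:\pm W_e^0\in[t_0,t_0+4]\}$. Let $\chi(w)\in[0,2]$ be the distance from $w$ to the complement of $[t_0,t_0+4]$. Apply Lemma \ref{lem:rot} to $\{\sum_{e\in\calG}\chi(\pm W^0_e)^2\}^{1/2}$, and Lemma \ref{lem:tail} at the level $t_0$. It follows that each of $\calG_\pm$ has at least $q^{1-y^2-o(1)}$ elements w.o.p.

Fix a $Z^0$ with all these properties. Call $l$ a \emph{hit} if $e_l\in\calG_{\epsilon_l}$. The hits are independent events, and their expected number $\Delta$ is at least $q^{1-\beta-y^2-o(1)}$. By \eqref{xy} and \eqref{nullsize}, there is $\delta>0$ such that
\begin{equation}\label{gain}
\Delta\ge q^{\delta}\{1+N_t(W^0)\}.
\end{equation}
Every row of $K$ has length at most $C$. Hence
\[
\bbE\Big[a\sum_{l'\ne l}|K_{e_le_{l'}}|\;\Big|\;e_l\Big]\le Cas/\sqrt q=o(1).
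\]
The expected number of hits for which this sum exceeds one is therefore $o(\Delta)$. With probability $1-o(1)$ there remain at least $\Delta/2$ hits, at distinct pairs. By \eqref{diag}, each of these pairs satisfies
\[
|W_e^0|\le t,\qquad|W_e^0+(KD)_e|\ge t_0+aJ'-1\ge t+1 .
\]

The function $g(w)=(|w|-t)_+^2$ is convex, and $g$ and $g'$ vanish on $[-t,t]$. Using the tangent bound at all other pairs, we obtain
\[
N_t(W^0+KD)^2\ge N_t(W^0)^2+\langle g'(W^0),KD\rangle+\Delta/2 .
\]
Since $|g'(W^0)|=2N_t(W^0)$, the middle term has expected absolute value at most $CasN_t(W^0)/\sqrt q=o(\Delta)$. By \eqref{gain}, $N_t(W^0+KD)\ge N_t(W^0)+q^{\delta/3}$ with probability $1-o(1)$. By \eqref{lin} and \eqref{nullsize},
\[
N_t(W)\ge c_t^0+q^{\delta/3}-C\log p .
\]
Finally, $w(\rho)$ is affine in $\rho$ with a slope bounded in $L^2$, so $\sqrt{h_t}$ is Lipschitz with a bounded constant. Thus \eqref{lin} gives $c_t=c_t^0+o(1)$ and $\|\widehat R\|\le C$, and $\phi_1$ rejects.

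\emph{Consistency under $H_1$ when $\gamma=\infty$.} The average of the $\sigma_{ii}$ tends to $m_1<1/J'$, so at least $cp$ indices have $\sigma_{ii}\le1/J'$. Only $O(p\log^2p)$ pairs have $|\rho_{ij}|>1/\log p$. With probability $1-o(1)$, at least $cs$ signal pairs therefore satisfy the conditions of Lemma \ref{lem:marg}(c). Fix such a $D$.

If $D_{ij}=0$, then $\widetilde W_{ij}$ has exactly its null law. So parts (b) and (c) of the lemma give
\[
\Delta:=\bbE_{\sg,D}\widetilde N_t-\bbE_{\sg,0}\widetilde N_t\ge sq^{-y^2-o(1)}-sq^{-x^2+o(1)}\ge q^\delta v_t
\]
for some $\delta>0$, by \eqref{xy}. By part (a), the standard deviation of $\widetilde N_t$ is at most $(\log p)^C(v_t+\sqrt\Delta)=o(\Delta)$. Chebyshev's inequality and part (b) show that $\phi_2$ rejects with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\eta=n^{-1/4}$. For $j=0,1,2$, define $Q^j_D$ as $Q_D$ with $\Lambda$ replaced by $\Lambda-j\eta I$. For large $p$ these spectra satisfy (A2) with the same $H$ and with $2M$ in place of $M$. They therefore have the same $J$.

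If $\|D\|\le a\log p$ and $p$ is large, the matrices $\eta I+b_kD/\sqrt n$ are positive definite. Let $\mathcal K_D$ be the Markov kernel that adds independent $N_p(0,\eta I+b_kD/\sqrt n)$ noise to each row in sample $k$. It does not depend on $\sg$, and
\begin{equation}\label{kernel}
Q^j_{D+E}=\mathcal K_D\,Q^{j+1}_E\qquad(j=0,1)
\end{equation}
whenever the right side is defined. We use this identity twice. It transfers a bound on the score at the null to a bound on a likelihood ratio, and it reduces many signals to one.

\begin{lemma}\label{lem:score}
Under the Haar prior with spectrum $\Lambda-2\eta I$ and $D=0$, let $\Psi=\bbE[\Omega T\Omega\mid Z]$. Uniformly over orthonormal $u,v\in\bbR^p$ and $0\le\theta\le2$,
\[
\log\bbE\exp(\theta a\,u^T\Psi v)\le\theta^2a^2J^2/2+o(a^2).
\]
\end{lemma}

\begin{proof}
The posterior depends on $Z$ only through $S$. Let $\Omega$ and $\Omega'$ be independent posterior draws, let $\bbE_S$ be the posterior expectation, and put $A=X\Omega\Omega'X^T$. Then $\|\Psi\|_F^2=n\,\bbE_S\tr(BABA^T)$. Replace $Z$ by $UZ$ as before. By (F3),
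\[
\bbE_U\|\Psi\|_F^2\le\{1+O(1/n)\}\,\bbE_S\{(\tr A)^2+|\tr A^2|\},\qquad|\tr A^2|\le C\tr S^2 .
\]
In the eigenbasis of $S$,
\[
\tr A=\sum_k\lambda_k\omega_k\omega_k'+\sum_{k<l}(\lambda_k+\lambda_l)\Omega_{kl}\Omega'_{kl}.
\]
The posterior is invariant under conjugation by diagonal sign matrices in this basis. Averaging over such conjugations of $\Omega'$ alone shows that the first sum and the individual terms of the second are orthogonal. The Cauchy--Schwarz inequality for the first sum then gives
\[
\bbE_S(\tr A)^2\le p^2(\bbE_SJ_p)^2+C\tr S^2 .
\]

Fix $\varepsilon>0$. By (F1), w.o.p.\ $\ntr\,S\le C$ and $\tr S^2\le Cp(1+p/n)=o(p^2)$. Since $J_p\le C\,\ntr\,S$, Lemma \ref{lem:spec}(a) and Markov's inequality show that $\bbE_SJ_p\le J+\varepsilon$ w.o.p. The map $U\mapsto\|\Psi\|_F$ is $C\sqrt n\|S\|$-Lipschitz, and $\|S\|\log p=o(p)$ w.o.p. By (F2), $\|\Psi\|_F\le p(J+2\varepsilon)$ w.o.p.

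The marginal law of $Z$ is also invariant under right multiplication by an orthogonal matrix, which conjugates $\Psi$. We may therefore take $(u,v)$ to be a uniform orthonormal pair independent of $Z$. By (F1), $\|\Psi\|\le C\|T\|\le C(\sqrt p+p/\sqrt n)$ w.o.p. So (F2) gives, w.o.p.,
\[
|\Psi u|\le\frac{\|\Psi\|_F+\|\Psi\|\log p}{\sqrt p}\le\sqrt p\,(J+3\varepsilon).
\]
On this event, integration over $v$, using (F2), gives at most $\exp\{\theta^2a^2(J+3\varepsilon)^2p/(2p-2)\}$.

It remains to bound the contribution of the complementary event. Given $(\sg,u,v)$, the variable $u^T\Omega T\Omega v$ is $n^{-1/2}$ times a sum of $n$ independent subexponential variables with total mean zero. By Jensen's inequality, $\bbE\exp(2\theta a\,u^T\Psi v)\le e^{Ca^2}\le p^C$. By the Cauchy--Schwarz inequality, the contribution is $o(1)$. Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

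For orthonormal $u$ and $v$, put $E_{u,v}=a(uv^T+vu^T)$ and $L_{u,v}=dQ^1_{E_{u,v}}/dQ^1_0$. The next proof varies the exponent along a path, as in the Harnack inequality of \citet{wang}.

\begin{lemma}\label{lem:renyi}
For each fixed $\alpha\in(1,2]$, uniformly in $u$ and $v$,
\[
\|L_{u,v}\|_{L^\alpha(Q_0^1)}\le q^{(\alpha-1)rJ^2+o(1)}.
\]
\end{lemma}

\begin{proof}
Write $E=E_{u,v}$, and let $\bbE_\tau$ denote expectation under $Q^1_{\tau E}$ for $0\le\tau\le1$. The score of $h\mapsto Q^2_{hE}$ at $h=0$ is the posterior mean of the score for known $\sg$. This is $\psi=a\,u^T\Psi v$. Let $Z\sim Q_0^2$, and let $Z'\sim Q^1_{\tau E}$ be the output of $\mathcal K_{\tau E}$ on $Z$. By \eqref{kernel}, $Q^1_{(\tau+h)E}=\mathcal K_{\tau E}Q^2_{hE}$. Hence, for bounded measurable $g$,
\[
\frac d{d\tau}\bbE_\tau g=\bbE[\psi(Z)g(Z')].
\]
Differentiation is justified because, for fixed $p$, all the covariance matrices lie in a compact set of positive definite matrices.

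Let $g$ be bounded and bounded away from zero. Put $\kappa=\kappa_\tau=1+(1-\tau)/(\alpha-1)$ and $A(\tau)=\kappa^{-1}\log\bbE_\tau g^{\kappa}$. With $\bar g=g(Z')^\kappa/\bbE_\tau g^\kappa$,
\[
A'(\tau)=-\frac{\bbE[\bar g\log\bar g]}{(\alpha-1)\kappa^2}+\frac{\bbE[\psi\bar g]}{\kappa}.
\]
Apply the entropy inequality $\theta\,\bbE[\psi\bar g]\le\bbE[\bar g\log\bar g]+\log\bbE e^{\theta\psi}$ with $\theta=(\alpha-1)\kappa\le2$. The entropy terms cancel, and Lemma \ref{lem:score} gives
\[
A'(\tau)\le(\alpha-1)a^2J^2/2+o(a^2),
\]
uniformly in $g$ and $\tau$. Integrating over $[0,1]$ yields $\bbE_0[L_{u,v}\,g]\le q^{(\alpha-1)rJ^2+o(1)}\|g\|_{L^{\alpha/(\alpha-1)}(Q_0^1)}$. The lemma follows by duality.
\end{proof}

\begin{lemma}\label{lem:one}
For each fixed $\alpha\in(1,2]$ and either sign,
\[
\TV\Big(\frac1q\sum_eQ^1_{\pm aE_e},\,Q_0^1\Big)\le q^{-1+1/\alpha+(\alpha-1)rJ^2+o(1)}+\frac{Ca^2}p .
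\]
\end{lemma}

\begin{proof}
A uniform pair can be generated by splitting the indices at random into sets $\calI_1$ and $\calI_2$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, and choosing one index from each. By convexity we may fix the split. Let $(u_i)$ and $(v_j)$ be independent Haar orthonormal bases of the coordinate subspaces $\bbR^{\calI_1}$ and $\bbR^{\calI_2}$, independent of $Z\sim Q^1_0$. Let $\bar L$ be the average of $L_{u_i,v_j}(Z)$ over $i$ and $j$. By orthogonal invariance, the distance for the fixed split is $\frac12\bbE|\bar L-1|$, for either sign.

\emph{Averaging over a basis.} For a function $g$ on the unit sphere of $\bbR^k$, let $\mathsf Eg$ be its mean. For a Haar basis $(u_i)$, put $\mathsf Ag=k^{-1}\sum_ig(u_i)-\mathsf Eg$. The operator $g\mapsto\bbE[g(u_2)\mid u_1]$ is the Funk transform. It vanishes on spherical harmonics of odd degree, and on degree $2j$ it has eigenvalue $\prod_{l=1}^j\{-(2l-1)/(k+2l-3)\}$. Its norm on centered functions is thus $1/(k-1)$, which gives $\|\mathsf Ag\|_2^2\le(2/k)\|g\|_2^2$. Also $\|\mathsf Ag\|_1\le2\|g\|_1$. By the Riesz--Thorin theorem,
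\[
\|\mathsf Ag\|_\alpha\le2k^{-1+1/\alpha}\|g\|_\alpha .
\]
Let subscripts $1$ and $2$ indicate action on $u$ and on $v$, and write $L=L_{u,v}(Z)$. Then
\[
\bar L-1=\mathsf A_1\mathsf A_2L+\mathsf A_1(\mathsf E_2L-1)+\mathsf A_2(\mathsf E_1L-1)+(\mathsf E_1\mathsf E_2L-1).
\]
With norms taken over all the random variables, Fubini's theorem gives
\begin{equation}\label{anova}
\bbE|\bar L-1|\le Cq^{-1+1/\alpha}\|L\|_\alpha+\frac C{\sqrt p}\big(\|\mathsf E_1L-1\|_2+\|\mathsf E_2L-1\|_2\big)+\|\mathsf E_1\mathsf E_2L-1\|_2 .
\end{equation}
Lemma \ref{lem:renyi} bounds the first term.

\emph{The remaining terms.} The squares of the other norms are averages of $\chi^2$ divergences between mixtures. By joint convexity of the $\chi^2$ divergence, it suffices to bound them for a fixed, known $\sg$. Let $E=E_{u,v}$ and $E'=E_{u',v'}$. A Gaussian integration gives
\[
\bbE_{\sg,0}\Big[\frac{dP_{\sg,E}}{dP_{\sg,0}}\frac{dP_{\sg,E'}}{dP_{\sg,0}}\Big]=\prod_{k=1}^2\det\Big(I-\frac{b_k^2}n\Omega E\Omega E'\Big)^{-n_k/2}.
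\]
The $k$th determinant equals $1-2b_k^2a^2\xi/n+b_k^4a^4(\det\Gamma)^2/n^2$, where $\Gamma=(u,v)^T\Omega(u',v')$ is $2\times2$ and
\[
\xi=z^Tv',\qquad z=(u^T\Omega u')\,\Omega v+(v^T\Omega u')\,\Omega u .
\]
Since $\sum_kn_kb_k^2=n$ and $|\xi|\le C$, the product is at most $\exp(a^2\xi+Ca^4\xi^2/n)$. For large $p$ this is at most $e^{a^2\xi}\cosh(a^2\xi)=(1+e^{2a^2\xi})/2$. By (F2), its average over $v'$ is at most $1+Ca^4|z|^2/p$.

For $\|\mathsf E_2L-1\|_2^2$ we have $u'=u$ and $|z|\le C$, which gives the bound $Ca^4/p$. The same bound holds for $\mathsf E_1$ by symmetry. For $\|\mathsf E_1\mathsf E_2L-1\|_2^2$, the vector $u'$ is independent of $(u,v)$. Then $\bbE|z|^2\le C/p$, and the bound is $Ca^4/p^2$. Substitution in \eqref{anova} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $D_l$ be the sum of the first $l$ terms of \eqref{prior}, with independent pairs, and let $\bar Q_l=\bbE\,Q_{D_l}$. Here we set $Q_D=Q_0$ if $D$ does not give positive definite covariances for all $\sg\in\calC$. Let $\delta_p$ be the bound in Lemma \ref{lem:one}.

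If $\|D_l\|\le a\log p$, then by \eqref{kernel} the kernel $\mathcal K_{D_l}$ maps $Q_0^1$ to $Q_{D_l}$, and maps $q^{-1}\sum_eQ^1_{\epsilon_{l+1}aE_e}$ to $q^{-1}\sum_eQ_{D_l+\epsilon_{l+1}aE_e}$. A Markov kernel cannot increase total variation. The condition on $\|D_l\|$ holds w.o.p., uniformly in $l$, so $\TV(\bar Q_{l+1},\bar Q_l)\le\delta_p+O(p^{-2})$. Summing over $l$ and using $\TV(Q_\pi,\bar Q_s)=o(1)$, we obtain
\[
\TV(Q_\pi,Q_0)\le q^{1/\alpha-\beta+(\alpha-1)rJ^2+o(1)}+Ca^2s/p+o(1).
\]
The second term tends to zero because $\beta>1/2$. The exponent in the first is negative if $rJ^2<(\beta-1/\alpha)/(\alpha-1)$. This upper limit equals $\rho^*(\beta)$ if we take $\alpha=2$ for $\beta\le3/4$, and $1/\alpha=1-\sqrt{1-\beta}$ for $\beta>3/4$. Hence $\TV(Q_\pi,Q_0)\to0$.

Every test satisfies $\mathcal R(\phi)\ge1-\TV(Q_\pi,Q_0)$, and a constant test has risk one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BF}]
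Above the boundary, Theorem \ref{thm:upper} implies $\TV(Q_\pi,Q_0)\to1$. Both $\int(B_{10}\wedge1)\,dQ_0$ and $\int(B_{10}^{-1}\wedge1)\,dQ_\pi$ equal $1-\TV(Q_\pi,Q_0)$. Below the boundary, $\int|B_{10}-1|\,dQ_0=2\TV(Q_\pi,Q_0)\to0$, and convergence in probability transfers from $Q_0$ to $Q_\pi$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\begin{itemize}
\item[(F1)] \emph{Gaussian matrices} \citep[Chapters 4--6]{ver}. Under (A1), (A2) and $P_{\sg,0}$, w.o.p.\ $\|S\|\le C(1+p/n)$, $\|T\|\le C(\sqrt p+p/\sqrt n)$ and $\max_i|S_{ii}-\sigma_{ii}|=o(1)$. If $p\ge n$ and $A\in\{I,\Omega\}$, then $\|ZAZ^T/p-\ntr(A\sg)I\|\le C\sqrt{n/p}$ w.o.p.

Now let $\gamma<\infty$, and consider a product of a fixed number of factors, each equal to $X$, $X^T$ or a nonrandom matrix of bounded norm. Any entry or normalized trace of such a product has bounded moments and is within $n^{-1/3}$ of its mean w.o.p. This follows from Gaussian concentration, since it is an $O(n^{-1/2})$-Lipschitz function of $Z$ on the convex set $\{\|X\|\le C\}$.

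\item[(F2)] \emph{Concentration} \citep[Chapter 5]{meckes}. Let $g$ be $L$-Lipschitz on the unit sphere of $\bbR^k$, or on $SO(k)$ with the Frobenius distance. Under the uniform law, $\bbP(|g-\bbE g|>z)\le2\exp(-ckz^2/L^2)$. A uniform unit vector $v\in\bbR^k$ satisfies $\bbE\exp(z^Tv)\le\exp\{|z|^2/(2k)\}$ for every $z\in\bbR^k$.

\item[(F3)] \emph{Rotated contrasts.} If $B^*=U^TBU$ with $U$ Haar distributed, then
\[
\bbE\,B^*_{ij}B^*_{kl}=\frac{n}{(n-1)(n+2)}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2n\delta_{ij}\delta_{kl}\Big).
\]
Orthogonal invariance forces a combination of these three terms. The coefficients are fixed by symmetry, $\tr B^*=0$ and $\tr B^{*2}=n$. The law of $B^*$ is the same for $O(n)$ and $SO(n)$, because $B$ commutes with a reflection.

\item[(F4)] \emph{The Marchenko--Pastur law} \citep{sil,sc}. For $0<\gamma<\infty$, the spectral distribution of $S$ under the null converges to a law $F$ whose transform $m_F(z)=\int(\lambda-z)^{-1}dF$ satisfies
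\[
m_F(z)=\int\frac{dH(x)}{x\{1-\gamma-\gamma z\,m_F(z)\}-z}.
\]
The function $m_F$ extends continuously from the upper half-plane to $\bbR\setminus\{0\}$. The law $F$ has mass $(1-1/\gamma)_+$ at zero, and a density $F'=\pi^{-1}\operatorname{Im}m_F$ supported in $[(1-\sqrt\gamma)^2/M,\,M(1+\sqrt\gamma)^2]$. For $\gamma=0$, $F=H$.
\end{itemize}

\end{document}
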